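# The Critical Departure Rate of Repelling Agents for Consensus Tracking in Locally Periodic Open Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large open multi-agent system (OMAS), even rare arrivals of antagonists keep some repelling interaction active almost all the time. We ask when the agents can still track a reference, with error bounds in probability that do not depend on the network size. The agents are linear and run the classical tracking protocol on bounded-degree digraphs whose cooperative dynamics are uniformly stable. Perturbations are bounded and state-dependent jumps are non-expansive. Antagonists arrive at each vertex as a Poisson process, choose the signs of the incident edges arbitrarily, and stay for a time with tail $e^{-\nu t+o(t)}$.

For networks that look locally like one strongly connected periodic digraph, we prove that some positive arrival rate is tolerated if $\nu>\Gamma s_c$, and that none is if $\nu<\Gamma s_c$. Here $\Gamma$ is the growth rate that one antagonist can produce, and $s_c$ is the summability exponent of the cooperative Green matrix. Without periodicity, every $\nu>0$ is tolerated if and only if the graphs have subexponential growth. Thus lattices have this property and expanders do not. In the undirected periodic case with exponential sojourn times below the threshold, rare antagonists that simply repel make large networks diverge almost surely, in the presence of weak multiplicative noise.

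**Keywords:** Open multi-agent systems, repelling interactions, scalability, fractional moments, phase transition.

## 1. Introduction

Open multi-agent systems (OMASs) are networks whose membership changes while they operate, such as vehicle platoons, peer-to-peer systems and plug-and-play grids. Openness lets faulty or malicious agents in, and these can turn cooperative interactions into repelling ones [6]. Openness also makes such agents leave. A basic question is how quickly they must leave for a network of arbitrary size to keep tracking its reference.

Cooperative OMASs have been studied through size-independent descriptors and open distances [2, 3, 7], and as switched systems of varying dimension [4]. The switched approach was extended to opposing interactions in [5]. Xue, Xiong and Song [1], whose work is our starting point, extended it to repelling interactions and non-vanishing perturbations. They obtain ultimately bounded tracking when the whole network switches slowly on average and is purely cooperative for a large enough share of the time. The conditions in [1, 4, 5] are only sufficient, and they are global. If antagonists arrive independently at $N$ vertices, the switching rate grows linearly in $N$, and the share of time without antagonists decays exponentially in $N$. Large networks therefore fall outside these results, however rare the antagonists are.

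Several other lines of work are related. Large randomly switched positive systems are treated in [8], and a deterministic loss of scalability of high-order consensus in [9]. Diffusion with a dynamic random potential on $\mathbb Z^d$ is the parabolic Anderson model [10]. The question of which tail laws allow stability at some positive arrival rate has been asked for spatial queues [15]. Our sufficiency proof uses the fractional moment method of localization theory and directed polymers [11, 13]. Our necessity proofs play rare events against exponential volume growth, an idea known from [12, 14]. The results of these works do not apply here, since repelling edges give time-varying propagators with entries of both signs.

The main contributions are as follows. All of them concern the model of Section 2 under Assumption 1.

1. For locally periodic networks, directed or undirected, the critical departure rate is exactly $\Gamma s_c$ (Theorem 3). The case of equality is not decided.
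2. For arbitrary bounded-degree digraphs, size-independent error bounds are proved for rare arrivals when $\nu>\Gamma s_c$, with no dwell time condition (Theorem 1). With a converse (Theorem 2), this shows that every positive departure rate is tolerated exactly when the graphs grow subexponentially (Corollary 1).
3. For undirected locally periodic networks with exponential sojourn times, failure below the threshold needs no strategy. Rare antagonists that always repel, together with weak multiplicative noise, cause almost sure exponential divergence of all large networks (Theorem 4).

Section 2 formulates the problem. Section 3 contains the results and their proofs. Section 4 computes an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or $\ell^2$ operator norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\alpha(\cdot)$ is the spectral abscissa. Absolute values and inequalities of matrices are entrywise. For $s\in(0,1]$, let
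$$[K]_s=\sup_i\sum_j|K_{ij}|^s .$$
Then $[K+K']_s\le[K]_s+[K']_s$ and $[KK']_s\le[K]_s[K']_s$. Positive constants $C,c$ may change from line to line. They never depend on the member of the family of networks, the vertex, or the time.

## 2. Preliminaries

### 2.1 System formulation

**1) Topology setting:** A *host* is a digraph $\mathcal G=(\mathcal V\cup\{0\},\mathcal E)$ without self-loops. Vertex $0$ is the reference and has no incoming edge. The vertices in $\mathcal V$ are *slots*, which are occupied by successive agents. Each slot has at most $\Delta$ neighbors in either direction, where $\Delta\ge2$. Its in-degree $d_i$ includes a possible edge from $0$.

We consider a family $\mathfrak G$ of finite hosts with a common $\Delta$, and write $d_{\min},d_{\max}$ for its extreme in-degrees. The ball $\mathcal B(i,r)$ consists of the slots within distance $r$ of $i$, ignoring directions and avoiding $0$. It includes the edges among these slots and the edges from $0$ to them.

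Antagonists make *visits*. At each slot, visits start according to an independent Poisson process on $\mathbb R$ of rate $\lambda$. Their lengths are independent copies of a sojourn time $D>0$ with finite mean. We assume that the *departure rate*
$$\nu=-\lim_{u\to\infty}u^{-1}\ln\mathbb P(D\ge u)\in[0,\infty]$$
exists. A slot is *adverse* while a visit to it is in progress.

An edge $(j,i)$ has weight $a_{ij}(t)=1$ when neither end is adverse. Otherwise its weight is arbitrary in $\{-1,0,1\}$ and may switch at any time. In the *directed setting*, each edge has its own weight. In the *undirected setting*, edges between slots come in opposite pairs with equal weights. All statements cover both settings unless specified.

**2) Agent dynamics:** The reference obeys $\dot\xi_0=A\xi_0$, where $A\in\mathbb R^{p\times p}$ and $a=\alpha(A)\ge0$. The agents use the protocol of [1] with gain $k>0$. The errors $\varepsilon_i=\xi_i-\xi_0$, with $\varepsilon_0=0$, satisfy
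$$\dot\varepsilon_i=A\varepsilon_i-k\sum_{j:(j,i)\in\mathcal E}a_{ij}(t)(\varepsilon_i-\varepsilon_j)+h_i(t),\tag{1}$$
$$\varepsilon_i(t^+)=\theta_i(t)\,\varepsilon_i(t^-)+\Phi_i(t),\qquad\theta_i(t)\in[0,1].\tag{2}$$
Switches and jumps occur at an arbitrary locally finite set of instants. The perturbations need not vanish. We only require that $\int\|h_i\|\,dt+\sum\|\Phi_i\|\le\bar w$ over each unit time interval, for each slot.

A *scenario* is a measurable choice of the weights, jumps and perturbations. It may depend on the whole visit process, including its future, and on further randomness.

**Remark 1.** In (2), $\theta_i=0$ describes a newcomer with bounded initial error, and $\theta_i=1$ describes one that takes over the state of its predecessor. A visit with zero weights describes an empty slot, so the number of agents may vary. Unlike [1], we fix a host and require the state-dependent jumps to be diagonal and non-expansive.

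Let $Z(t)$ be the grounded repelling Laplacian, with $Z_{ii}=\sum_ja_{ij}$ (including $j=0$) and $Z_{ij}=-a_{ij}$. Let $Z_0$ be its value when all weights are $1$. Put
$$M(t)=aI-kZ(t),\qquad Q=aI-kZ_0,\qquad P_t=e^{tQ}\ge0 .$$

**Assumption 1.** There are $C_0,\delta>0$ such that $\|P_t\|_\infty\le C_0e^{-\delta t}$ for all hosts and all $t\ge0$.

**Remark 2.** Assumption 1 says that the network tracks at a size-independent rate when there are no antagonists. It holds if every slot can be reached from $0$ in a bounded number of steps and $k$ is large enough.

### 2.2 Related concepts

**Definition 1.** The family $\mathfrak G$ reaches *size-independent consensus tracking* at arrival rate $\lambda$ if, for each $\eta>0$, there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that
$$\mathbb P\Big(\|\varepsilon_i(t)\|>\beta\big(\max_j\|\varepsilon_j(0)\|,t\big)+\epsilon\bar w\Big)\le\eta$$
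for all hosts, slots, times, deterministic initial errors and scenarios. The family *tolerates* $D$ if this holds for some $\lambda>0$.

A *propagator* $U(t,t')$ is a transition matrix of the scalar system $\dot x=M(t)x$, $x_i(t^+)=\theta_i(t)x_i(t^-)$, including the jumps in $(t',t]$. Its *duration* is $t-t'$. The transition matrix of (1)–(2) is then
$$U(t,t')\otimes e^{(A-aI)(t-t')},\qquad\text{where }1\le\|e^{(A-aI)u}\|\le C(1+u)^p.\tag{3}$$
An *$m$-propagator* is one whose weights differ from $1$ only on edges incident to a fixed set of at most $m$ slots. This is a deterministic notion.

**Definition 2.** The *repulsion rate* and the *summability exponent* of $\mathfrak G$ are
$$\Gamma=\lim_{t\to\infty}\frac1t\ln\sup\|U\|_\infty,\qquad s_c=\inf\Big\{s\in(0,1]:\sup_{\mathfrak G}\,[W]_s<\infty\Big\}.$$
The first supremum is over all $1$-propagators of duration $t$ on all hosts, and
$$W=(kZ_0-aI)^{-1}=\int_0^\infty P_t\,dt$$
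is the cooperative Green matrix. The *growth rate* is $\omega=\lim_r r^{-1}\ln v(r)$. Here $v(r)$ is the largest number of slots, in any host, from which one slot can be reached in at most $r$ steps.

Both limits exist by submultiplicativity and equal the corresponding infima. For every $\gamma>\Gamma$, the $1$-propagators satisfy $\|U\|_\infty\le Ce^{\gamma t}$. The same definitions apply to a single infinite host $\mathcal H$, for which we write $\Gamma_{\mathcal H}$ and $s_{\mathcal H}$.

**Definition 3.** An infinite host $\mathcal H$ is *periodic* if its slots are strongly connected and form finitely many orbits under the automorphisms of $\mathcal H$. A sequence $\mathfrak G=(\mathcal G_n)$ is *locally periodic with model $\mathcal H$* if, for each $r$ and all large $n$, every centered ball of radius $r$ in $\mathcal G_n$ is isomorphic to one in $\mathcal H$.

Examples are growing tori with a periodic pattern of reference edges, and regular graphs of growing girth in which every slot hears the reference.

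## 3. Main results

We begin with three deterministic lemmas, which also hold for infinite hosts. Let $B_{ij}=a+k\Delta$ if $j\in\mathcal B(i,1)$, and $B_{ij}=0$ otherwise. Put $E_r(t)=\sum_{n\ge r}(tB)^n/n!$.

**Lemma 1.** Let $U$ be a propagator of duration $t$.

(i) $|U|\le e^{tB}$ and $\|U\|_\infty\le e^{(a+2kd_{\max})t}$.

(ii) For each $r$ there is a matrix $U^{(r)}$ with $|U-U^{(r)}|\le E_r(t)$ whose $i$th row is supported in $\mathcal B(i,r)$. This row is determined by the ball and by the weights and jump factors in it.

(iii) For $s\in(0,1]$, $[e^{tB}]_s\le C_se^{C_st}$. For fixed $t$ and all large $r$, $[E_r(t)]_s\le e^{-(s/2)r\ln r}$. Both bounds are uniform over hosts.

**Proof.** Let $\Theta(t,t')$ be the diagonal matrix of accumulated jump factors in $(t',t]$. Its entries lie in $[0,1]$, and
$$U=\sum_{n\ge0}\int_{0<u_n<\dots<u_1<t}\Theta(t,u_1)M(u_1)\Theta(u_1,u_2)\cdots M(u_n)\Theta(u_n,0)\,du .$$
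Since $|M|\le B$ and $\|M\|_\infty\le a+2kd_{\max}$, (i) follows. The terms with $n<r$ give $U^{(r)}$ in (ii). For (iii), sum the bounds $[(tB)^n/n!]_s\le((Ct)^n/n!)^s$, using $(Ct)^n/n!\le2^{-n}e^{2Ct}$ and Stirling's formula, respectively. ∎

**Lemma 2.** Under Assumption 1, the following hold.

(i) $P_{t+u}\ge e^{-k\Delta u}P_t$ and $P_t\le CW$. If $j$ reaches $i$ in at most $r$ steps and $u>0$, then $(P_u)_{ij}\ge c(r,u)>0$.

(ii) If $s\in(s_c,1]$ or $s=1$, then $[P_t]_s\le Ce^{-ct}$ and $[W]_s\le C$.

(iii) If $\sup_{\mathfrak G,t}[P_t]_s<\infty$, then $s\ge s_c$. This applies in particular if $\sup_{\mathfrak G}[P_T]_s<1$ for some $T$.

(iv) $\omega/\ln\Delta\le s_c\le C\omega$.

**Proof.** The matrix $Q+k\Delta I$ dominates $k$ times the adjacency matrix. This gives the lower bounds in (i). It also gives $W\ge\int_0^1P_{t+u}\,du\ge cP_t$ and $W\le C\sum_{n\ge1}P_n$.

For $s'<s$, Assumption 1 yields
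$$[P_t]_s\le(C_0e^{-\delta t})^{s-s'}[P_t]_{s'} .$$
With the two comparisons between $P_t$ and $W$, this proves (ii) for $s>s_c$ and the first part of (iii). The case $s=1$ of (ii) is Assumption 1. The second part of (iii) follows from submultiplicativity and Lemma 1.

For (iv), let the shortest directed path from $j$ to $i$ have length $r$. Then $(Q^n)_{ij}=0$ for $n<r$, so $(P_t)_{ij}\le\min(e^{Ct-r},C_0e^{-\delta t})$. Integration gives $W_{ij}\le Ce^{-cr}$, and hence $s_c\le\omega/c$.

Conversely, $(kZ_0-aI)W=I$ gives $k\Delta W_{ij}\ge I_{ij}+k\sum_{l}W_{lj}$, where $l$ runs over the slots with an edge to $i$. Thus $W_{ij}\ge k^{-1}\Delta^{-r-1}$, and
$$\sup_{\mathfrak G}[W]_s\ge v(r)\,(k^{-1}\Delta^{-r-1})^s\quad\text{for all }r.$$
This is unbounded if $s\ln\Delta<\omega$. ∎

The next lemma shows that a group of antagonists produces no more growth per member than a single one.

**Lemma 3.** Under Assumption 1, the following hold.

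(i) For each slot $z$ and each duration $t$, some $1$-propagator at $z$ has $U_{zz}\ge e^{(a+kd_z)t}$. Consequently,
$$a+kd_{\max}\le\Gamma\le a+2kd_{\max}\le2\Gamma.\tag{4}$$

(ii) Let $\gamma>\Gamma$ and $m\ge1$, and let $s$ be as in Lemma 2(ii). Each host has a matrix $K_m$ with $[K_m]_s\le C_m$ such that every $m$-propagator of duration $t$ satisfies $|U|\le e^{m\gamma t}K_m$.

**Proof.** (i) Use no jumps. In the directed setting, give weight $-1$ to the edges entering $z$ and weight $0$ to those leaving it. The coordinate vector of $z$ is then an eigenvector of $M$ with eigenvalue $a+kd_z$. In the undirected setting, give weight $-1$ to all edges at $z$. Then $M$ is symmetric, and Jensen's inequality gives $(e^{tM})_{zz}\ge e^{tM_{zz}}$. Together with Lemma 1(i), this proves (4).

(ii) Fix $\gamma_0\in(\Gamma,\gamma)$. Put $\rho_0=0$, $\rho_1=\gamma_0$, and $\rho_m=2\gamma_0$ for $m\ge2$. By (4) and Lemma 1(i), $m$-propagators satisfy $\|U\|_\infty\le Ce^{\rho_mt}$. We show by induction that
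$$|U|\le(1+t)^{c_m}e^{\rho_mt}K_m,\qquad [K_m]_s\le C_m .$$
This suffices, because $\rho_m<m\gamma$ for $m\ge1$. For $m=0$ we have $0\le U\le P_t\le CW$.

Let $z$ be one of the $m$ slots. Reset to $1$ the weights of the edges incident to $z$ and to none of the other $m-1$ slots. This gives an $(m-1)$-propagator $U'$ with the same jumps. The difference $X$ of the two generators is bounded and supported in $\mathcal B(z,1)\times\mathcal B(z,1)$. Variation of constants, applied twice, gives
$$\begin{aligned}U(t,0)={}&U'(t,0)+\int_0^tU'(t,u)X(u)U'(u,0)\,du\\&+\int_0^t\!\!\int_0^uU'(t,u)X(u)U(u,u')X(u')U'(u',0)\,du'\,du .\end{aligned}\tag{5}$$
By the support property, $|X|\le CB^2$ and $|X(u)U(u,u')X(u')|\le Ce^{\rho_m(u-u')}B^2$. Since $\rho_{m-1}\le\rho_m$, the induction closes with $K_m=C(K_{m-1}+K_{m-1}B^2K_{m-1})$. ∎

We can now give the tracking guarantee.

**Theorem 1.** Let Assumption 1 hold and let $\nu>\Gamma s_c$. For every $s\in(s_c,\nu/\Gamma)$ there are $\lambda_0,C,c>0$ such that, for all $\lambda\le\lambda_0$ and all hosts, slots, times and scenarios,
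$$\big(\mathbb E\|\varepsilon_i(t)\|^s\big)^{1/s}\le C\Big(e^{-ct}\max_j\|\varepsilon_j(0)\|+\bar w\Big).\tag{6}$$
Hence $\mathfrak G$ tolerates $D$. If $\bar w=0$, the errors tend to zero exponentially, almost surely.

**Proof.** Put $\sigma=\min(s,1)$ and fix $\Gamma<\gamma'<\gamma<\nu/s$. Let $K_l$ be given by Lemma 3(ii) for $\gamma'$ and $\sigma$. Define the deterministic matrix
$$G=P_T+e^{-(\gamma-\gamma')T}\sum_{l=1}^mK_l+(e^{-m\gamma T}+e^{-L})e^{TB}+2E_r(T).$$
First choose $m$ with $\sigma m\gamma>C_\sigma$, the constant of Lemma 1(iii). Then choose $T$ large, and finally $L$ and $r$ large. By Lemmas 1–3, we can arrange that $[G]_\sigma\le1/2$ on every host.

*Step 1: one time block.* Let $I$ be an interval of length $T$, with propagator $U_I$. Charge a visit $\gamma T$ if it covers $I$, charge it $L$ if it meets $I$ without covering it, and charge it nothing otherwise. Let $\ln F(i,I)$ be the total charge of the visits to slots of $\mathcal B(i,r)$. We claim that in every scenario
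$$|(U_I)_{ij}|\le F(i,I)\,G_{ij}.\tag{7}$$

If some visit is charged $L$, then $F\ge e^L$, and (7) follows from $|U_I|\le e^{TB}$. Otherwise the set $S$ of adverse slots in the ball is constant on $I$, and $F\ge e^{|S|\gamma T}$. If $|S|>m$, then (7) again follows from $|U_I|\le e^{TB}$.

If $|S|\le m$, reset to $1$ the weights of all edges not incident to $S$. By Lemma 1(ii), this changes the entry $(i,j)$ by at most $2E_r(T)_{ij}$. The new propagator is bounded by $P_T$ if $S$ is empty, and by $e^{|S|\gamma'T}K_{|S|}$ otherwise. This proves (7).

*Step 2: one path.* Let $I_l=(t-lT,\,t-(l-1)T]$, and fix slots $i=i_0,i_1,\dots,i_n$. Write $\sum_{l=1}^n\ln F(i_{l-1},I_l)=\sum_ef(e)$ as a sum over visits $e$.

A visit of length $D_e$ meets at most two blocks without covering them, so $f(e)\le\gamma D_e+2L$. Moreover, $f(e)=0$ unless $e$ meets one of at most $n(\Delta+1)^r$ fixed pairs of a slot and a block. The visits that meet one such pair have intensity $\lambda(u+T)\,\mathbb P(D\in du)$ in their length $u$.

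For a Poisson process of intensity $\mu$, Campbell's formula [16] states that $\mathbb E\,e^{s\sum f(e)}=\exp\int(e^{sf}-1)\,d\mu$. Therefore
$$\mathbb E\prod_{l=1}^nF(i_{l-1},I_l)^s\le e^{\lambda nC_*},\qquad C_*=(\Delta+1)^r\,\mathbb E\big[(D+T)e^{s(\gamma D+2L)}\big].\tag{8}$$
The constant $C_*$ is finite because $s\gamma<\nu$.

*Step 3: all paths.* The functional $\mathcal N(Y)=(\mathbb E|Y|^s)^{\sigma/s}$ is subadditive and homogeneous of degree $\sigma$. Let
$$Y_n=\sum_{i_1,\dots,i_n}\ \prod_{l=1}^nF(i_{l-1},I_l)\,G_{i_{l-1}i_l},\qquad Y_0=1 .$$
By (8), $\mathcal N(Y_n)\le2^{-n}e^{\lambda nC_*}\le(3/4)^n$ for small $\lambda$.

If $nT\le t-t'<(n+1)T$, then (7) and Lemma 1(i) give $\sum_j|U(t,t')_{ij}|\le CY_n$. Hence, by (3),
$$\|\varepsilon_i(t)\|\le C(1+t)^pY_{\lfloor t/T\rfloor}\max_j\|\varepsilon_j(0)\|+C\bar w\sum_{n\le t/T}(1+n)^pY_n .$$
Applying $\mathcal N$ proves (6), and Markov's inequality gives Definition 1. For $\bar w=0$, almost sure convergence follows from the Borel–Cantelli lemma at integer times and from Lemma 1(i) between them. ∎

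For the converse, say that $\mathfrak G$ *attains* a rate $\gamma>0$ if there are $c$ and $r_0$ such that every slot of every host can be reached in at most $r_0$ steps from a *$\gamma$-slot*. By a $\gamma$-slot we mean a slot $z$ such that, for each duration $t$, some $1$-propagator at $z$ has $|U_{zz}|\ge ce^{\gamma t}$.

**Theorem 2.** Let Assumption 1 hold, let $\mathfrak G$ attain $\gamma$, and let $\nu<\gamma s_c$. For every $\lambda>0$ and $R>0$ there are a host, a slot $i$, a time $t$, and a scenario with zero initial error and $\bar w=1$, such that
$$\mathbb P(\|\varepsilon_i(t)\|\ge R)\ge1/2 .$$
Hence $\mathfrak G$ does not tolerate $D$.

**Proof.** Fix $s\in(\nu/\gamma,s_c)$. Then $\mathbb P(D\ge u)\ge ce^{-s\gamma u}$ for all $u\ge0$. By Lemma 2(iii), $\sum_y(P_u)_{iy}^s$ can be made arbitrarily large by choosing the host, $i$ and $u$.

Put $\pi_z=\min_{u'\in[u+1,u+2]}(P_{u'})_{iz}$. By Lemma 2(i), $\pi_z\ge c(P_u)_{iy}$ whenever $z$ reaches $y$ in at most $r_0$ steps. Each $z$ reaches boundedly many slots in this way. So the sum of $\pi_z^s$ over the $\gamma$-slots can also be made arbitrarily large.

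Fix $\Lambda>C_0$. For a $\gamma$-slot with $\pi_z>0$, put $L_z=\gamma^{-1}\ln(\Lambda/\pi_z)>0$. Take $t>u+2+\max_zL_z$. Consider the visits to such slots $z$ that end in $[t-u-2,\,t-u-1]$ and have length at least $L_z$. Their number is Poisson with mean
$$\lambda\sum_z\mathbb P(D\ge L_z)\ge c\lambda\Lambda^{-s}\sum_z\pi_z^s .$$
Choose the host, $i$ and $u$ so that this mean is at least $1$. Such a visit then exists with probability above $1/2$.

On this event, select one such visit, say at $z$ and ending at $t_1$. Apply a single unit impulse $\Phi$ at $z$ at time $t_1-L_z$. Run the $1$-propagator of the $\gamma$-slot until $t_1$, and then multiply $\varepsilon_z$ by $\theta\in\{0,1\}$. Keep all other weights and jump factors equal to $1$. The two resulting values of $\varepsilon_i(t)$ differ by
$$(P_{t-t_1})_{iz}\,U_{zz}\,e^{(A-aI)(t-t_1+L_z)}\Phi .$$
By (3), for a suitable $\Phi$ this vector has norm at least $c\pi_ze^{\gamma L_z}=c\Lambda$. One of the two values of $\theta$ therefore gives $\|\varepsilon_i(t)\|\ge c\Lambda/2$. Since $\Lambda$ is arbitrary, the theorem follows. ∎

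**Corollary 1.** Under Assumption 1, $\mathfrak G$ tolerates $D$ if $\nu>(a+2kd_{\max})s_c$, and does not if $\nu<(a+kd_{\min})s_c$. It tolerates every sojourn law with $\nu>0$ if and only if $\omega=0$.

**Proof.** By Lemma 3(i), $\mathfrak G$ attains $a+kd_{\min}$, which is positive by Assumption 1. Apply Theorems 1 and 2, (4), and Lemma 2(iv). ∎

**Remark 3.** Lattices of fixed dimension have $\omega=0$, whereas bounded-degree expander sequences have $\omega>0$. Rapid growth is thus a liability here. Informally, one visit amplifies errors by $e^{\Gamma D}$, which has a power tail of index $\nu/\Gamma$. About $x^{s_c}$ slots influence a given agent with strength at least $1/x$. The threshold is where these two exponents meet.

For locally periodic networks, the two bounds coincide.

**Theorem 3.** Let $\mathfrak G=(\mathcal G_n)$ be locally periodic with model $\mathcal H$, and let $\mathfrak G$ and $\mathcal H$ satisfy Assumption 1. Put
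$$\nu_c=\Gamma_{\mathcal H}\,s_{\mathcal H}.$$
Then $\mathfrak G$ tolerates $D$ if $\nu>\nu_c$, and does not tolerate $D$ if $\nu<\nu_c$. In the undirected setting,
$$\Gamma_{\mathcal H}=\max_z\ \sup\operatorname{spec}(M_z),\tag{9}$$
where $M_z$ is the operator $M$ on $\ell^2$ with weight $-1$ on all edges at $z$ and weight $1$ elsewhere.

**Proof.** By periodicity there is $r_0$ with two properties. Every slot of $\mathcal H$ is reached in at most $r_0$ steps from a slot of each orbit. Neighboring slots reach each other in at most $r_0$ steps. In particular, each ball of $\mathcal H$ occurs in $\mathcal G_n$ for all large $n$.

*Sufficiency.* Let $\nu>\nu_c$. Choose $\gamma>\Gamma_{\mathcal H}$, and $s$ as in Lemma 2(ii) for $\mathcal H$, with $s\gamma<\nu$. For some large $T$, we have on $\mathcal H$ both $[P_T]_s<1$ and $\sup\|U\|_\infty<e^{\gamma T}$, the supremum being over $1$-propagators of duration $T$.

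By Lemma 1(ii)–(iii), both strict inequalities hold uniformly on $(\mathcal G_n)_{n\ge n_0}$ for some $n_0$. This subfamily thus has $s_c\le s$ and $\Gamma\le\gamma$, so Theorem 1 applies to it. Theorem 1 also applies to the finitely many other hosts, for which $s_c=0$.

*An observation.* Let $\gamma>0$. Suppose that, for all $z$, all $1$-propagators at $z$ on $\mathcal H$ satisfy
$$|U_{ij}|\le Ce^{\gamma t}\qquad\text{for }i,j\in\mathcal B(z,1).\tag{10}$$
Then (5), with $0\le U'(t,u)\le P_{t-u}$, gives $\|U\|_\infty\le Ce^{\gamma t}$. So (10) implies $\Gamma_{\mathcal H}\le\gamma$.

*Necessity.* Let $\nu<\nu_c$, and choose $\gamma\in(0,\Gamma_{\mathcal H})$ with $\nu<\gamma s_{\mathcal H}$. We claim that some $1$-propagator on $\mathcal H$, at some $z$ and of some duration $T>0$, has
$$|U_{zz}|>e^{\gamma T}.\tag{11}$$

Suppose not. Let $U$ be a $1$-propagator at $z$ of duration $t$, and let $i,j\in\mathcal B(z,1)$. Run $P_1$, set all coordinates except $j$ to zero, run $U$, set all coordinates except $i$ to zero, and run $P_1$. This is a $1$-propagator at $z$, so
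$$(P_1)_{zi}\,|U_{ij}|\,(P_1)_{jz}\le e^{\gamma(t+2)} .$$
Lemma 2(i) now gives (10), which contradicts $\gamma<\Gamma_{\mathcal H}$.

By Lemma 1, (11) persists at every slot whose ball of a fixed large radius is isomorphic to that of $z$. Such a slot is a $\gamma$-slot. Indeed, repeat the propagator, set the other coordinates to zero after each repetition, and use Lemma 3(i) for the remaining time. Hence $(\mathcal G_n)_{n\ge n_0}$ attains $\gamma$ for some $n_0$.

Lemma 1 also shows that $[P_t]_s$ on $\mathcal H$ is at most its supremum over this subfamily. By Lemma 2(ii)–(iii), the subfamily has $s_c\ge s_{\mathcal H}$. Theorem 2 therefore applies.

*Formula (9).* Let $\gamma_*>0$ be its right-hand side. The generators of a $1$-propagator at $z$ are at most $M_z$ as quadratic forms, and the jumps are $\ell^2$ contractions. So (10) holds with $\gamma_*$, and $\Gamma_{\mathcal H}\le\gamma_*$. Conversely, symmetry gives $\|e^{tM_z}\|\le\|e^{tM_z}\|_\infty$. ∎

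**Remark 4.** A mean-square analysis cannot find this threshold. A visit covers a given interval of length $u$ at a $\gamma$-slot with probability at least $e^{-\nu u+o(u)}$, and it can then amplify a unit impulse to $ce^{\gamma u}$. So (6) fails when $s\gamma>\nu$. In the setting of Theorem 3, uniform mean-square bounds therefore require $\nu\ge2\Gamma_{\mathcal H}$. This is so even on lattices, where $\nu_c=0$.

The scenario in Theorem 2 is chosen with knowledge of the visits. We finally show that, in the undirected case, the same threshold is reached with no such knowledge. Fix $\tau>0$ with $e^{\tau(a+2k\Delta)}\le3/2$. The *blind scenario* with noise level $\kappa\in(0,1)$ is defined as follows.

- An arriving antagonist evicts any earlier one from its slot.
- An edge has weight $-1$ if one of its ends holds an antagonist, and weight $1$ otherwise.
- There are no additive perturbations. Jumps occur only at times $\tau,2\tau,\dots$, with independent factors that are uniform on $[1-\kappa,1]$ and independent of the visits.

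The jumps only shrink the errors. In the proof, they serve to exclude cancellations between terms of opposite signs.

**Theorem 4.** Assume the hypotheses of Theorem 3 in the undirected setting, and let $D$ be exponential with rate $\nu<\nu_c$. For every sufficiently small $\kappa>0$ there is $\lambda_1>0$ with the following property. For each $\lambda\in(0,\lambda_1)$, all sufficiently large $n$, and Lebesgue-almost every initial error, the blind scenario on $\mathcal G_n$ satisfies
$$\liminf_{u\to\infty}\ u^{-1}\ln\max_i\|\varepsilon_i(u)\|>0\qquad\text{almost surely.}$$

**Proof.** Project the errors on a left eigenvector of $A$ whose eigenvalue has real part $a$. The projection is nonzero for almost every initial error. By (3), and since propagators are real, it suffices to treat $x(u)=U(u,0)x(0)$ with real $x(0)\ne0$.

Write $\Gamma=\Gamma_{\mathcal H}$. Fix $\gamma<\Gamma$ and $0<s<\sigma<s_{\mathcal H}$ with $\nu<s\gamma$. Put $T=\tau\lceil\kappa^{-1/2}\rceil$. As $\kappa\to0$,
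$$T\to\infty,\qquad\kappa T\to0,\qquad T^{-1}\ln(1/\kappa)\to0.\tag{12}$$
Constants depend on $\kappa$ only when this is indicated.

*Step 1: excluding cancellations.* An *itinerary* is a sequence $(t_j,y_j,b_j)_{j\ge0}$ that depends only on the visits and has the following properties. The times $t_j$ are increasing multiples of $\tau$, with $t_0=\tau$, and $x_{y_0}(\tau^-)\ne0$. For all values of the jump factors, the entry $(y_{j+1},y_j)$ of the propagator from $t_j^+$ to $t_{j+1}^-$ has modulus at least $b_j>0$.

Condition on the visits, and put $X_j=x_{y_j}(t_j^-)$ and $\theta=\theta_{y_j}(t_j)$. Then $X_{j+1}=q+\theta q'X_j$, where $|q'|\ge b_j$ and $q,q',X_j$ do not depend on $\theta$. Integration over $\theta$ gives
$$\mathbb E|X_{j+1}|^{-1/2}\le3(\kappa b_j)^{-1/2}\,\mathbb E|X_j|^{-1/2}.$$
By Markov's inequality, the bound
$$\ln|X_j|\ge\ln|X_0|+\sum_{l<j}\ln(\kappa b_l/36)\tag{13}$$
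fails with probability at most $2^{-j}$. Hence it holds for all large $j$, almost surely.

Call $\ln(\kappa b_l/36)$ the *score* of step $l$. By (13) and Lemma 1(i), it suffices to build an itinerary with steps of duration at most $T$ whose total score grows linearly in time. A *pause* is a step of duration $\tau$ that stays at one slot. It is always available with $b=1/2$, because its propagator satisfies $\|U-I\|_\infty\le1/2$.

*Step 2: many slots can be reached cheaply.* We work on $\mathcal H$. Symmetry and Assumption 1 give $\|P_u\|\le e^{-\delta u}$. By Lemma 2(iii) and submultiplicativity,
$$\chi=\lim_{u\to\infty}u^{-1}\ln[P_u]_\sigma=\inf_{u>0}u^{-1}\ln[P_u]_\sigma\ge0 .$$

The *value* of a chain of slots $y_0,\dots,y_m$ is $\prod_{l=1}^m(P_T)_{y_{l-1}y_l}$. Let $J_{iy}$ be the largest value of a chain of $m$ steps from $i$ to $y$. Let $R_{iy}$ be the sum of the $\sigma$th powers of the values of these chains. With $t=mT$, we have $(P_t)_{iy}\le J_{iy}^{1-\sigma}R_{iy}$. Hölder's inequality gives
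$$e^{\chi t}\le[P_t]_\sigma\le[J]_\sigma^{1-\sigma}\,[P_T]_\sigma^{m\sigma}.$$
Write $[P_T]_\sigma=e^{(\chi+\eta)T}$, where $\eta\to0$ as $T\to\infty$. Then $[J]_\sigma\ge e^{-t\sigma\eta/(1-\sigma)}$. Since $J_{iy}\le e^{-\delta t}$, we obtain for small $\kappa$
$$[J]_s\ge e^{\delta(\sigma-s)t}[J]_\sigma\ge e^{3c_1t},\qquad c_1=\delta(\sigma-s)/4 .$$

Take a row that attains $[J]_s$. Its entries below $e^{-C_1t}$ contribute at most $e^{-C_1st/2}[P_t]_{s/2}$. By Lemma 1(iii), this is at most $1$ for a suitable $C_1$. Group the other entries by the integer $\ell$ with $e^{-\ell}\le J_{iy}<e^{1-\ell}$. For large $m$, some $\ell\in[\delta t,C_1t+1]$ has a group of at least $e^{s\ell+2c_1t}$ entries.

Let $z$ attain the maximum in (9). We add one step at each end of these chains to move between orbits, using Lemma 2(i). Thus, for large $m$, every slot $i$ has a finite set $Y_i$ of slots in the orbit of $z$ with
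$$|Y_i|\ge e^{s\ell+c_1t}.\tag{14}$$
Each $y\in Y_i$ is joined to $i$ by a fixed chain of $m+2$ steps with value at least $c_\kappa e^{-\ell}$. By periodicity, all these chains can be taken within a distance of $i$ that does not depend on $i$.

*Step 3: steps of duration $T$.* The operator $M_z-Q$ has finite rank and $Q$ is negative definite. So $\Gamma$ is an eigenvalue of $M_z$, with a unit eigenvector $\varphi$. On unit vectors that vanish at $z$, the quadratic form of $M_z$ is at most $a+k$. Since $d_{\max}\ge2$, (4) gives $\Gamma\ge a+2k$. Hence $\varphi_z\ne0$.

Let $\kappa$ be small, and consider a propagator $U$ over such a step on $\mathcal H$. If there is no antagonist, then $U\ge(1-\kappa)^{T/\tau}P_T\ge\frac34P_T$. If only $z$ holds an antagonist, and does so throughout, telescoping gives $\|U-e^{TM_z}\|\le(\kappa T/\tau)e^{\Gamma T}$. In that case $U_{zz}\ge\frac34\varphi_z^2e^{\Gamma T}$.

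Put $r=\lceil t/\sqrt{\ln t}\,\rceil$. As $m\to\infty$, the entries of $E_r(T)$ decay faster than every exponential in $t$, by Lemma 1(iii). Each factor in the value of a chain from Step 2 is at least $c_\kappa e^{-C_1t}$, since all factors are at most $1$. For large $m$, and then large $n$, we can therefore copy the chains and their $r$-neighborhoods into $\mathcal G_n$ and apply Lemma 1(ii). This gives two kinds of steps.

- A chain step from $y$ to $y'$ has $b=\frac12(P_T)_{y'y}$, if $\mathcal B(y',r)$ holds no antagonist during the step.
- A step that stays at $y\in Y_i$ has $b=\frac12\varphi_z^2e^{\Gamma T}$, if $y$ holds an antagonist throughout and no other slot of $\mathcal B(y,r)$ holds one.

*Step 4: the itinerary.* Take $m=\lceil2\ln(1/\lambda)/(c_1T)\rceil$, so that $\lambda e^{c_1t/2}$ lies between $1$ and $C_\kappa$. All limits below are for $\lambda\to0$ with $\kappa$ fixed.

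Divide time into rounds of equal length $O(t)$. A round that starts at slot $i$ has four phases:

1. pauses for a time $L_0=\tau\lceil t/(\ln t)^{1/4}\rceil$;
2. the chain from $i$ to some $y\in Y_i$;
3. one pause;
4. steps of duration $T$ at $y$, for a time $L_1=T\lceil\ell/(\gamma T)\rceil$.

A *candidate* is a visit to a slot of $Y_i$ that starts in phase 3 and covers phase 4. Condition on the arrivals and departures before the round. By (14) and $\nu<s\gamma$, the number of candidates is Poisson with mean at least
$$\lambda\tau|Y_i|e^{-\nu(L_1+\tau)}\ge c_\kappa\lambda e^{c_1t}\to\infty .$$

Let $y$ be the slot of the earliest candidate. Let $\mathcal T$ be the union of the balls of radius $r$ around its chain, so that $|\mathcal T|\le e^{Cr}$. The round is *successful* if a candidate exists, no other visit starts in $\mathcal T$ during the round, and all antagonists initially in $\mathcal T$ leave during phase 1.

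Given the earliest candidate, the other new visits form a Poisson process whose intensity is at most the original one. So the second requirement fails with probability at most $\lambda|\mathcal T|\,O(t)\to0$. Each slot initially holds at most one antagonist, whose remaining visit length is exponential and independent of the new visits. So the third requirement fails with probability at most $|\mathcal T|e^{-\nu L_0}\to0$. The round thus succeeds with conditional probability $1-o(1)$, uniformly in the past.

In a successful round, the itinerary follows the four phases. Otherwise it pauses at $i$ throughout. This choice depends only on the visits, and it is determined by the end of the round. By Step 3, a successful round has score at least
$$\Gamma L_1-\ell-Ct\,T^{-1}\ln(1/\kappa)-o(t)\ \ge\ \Big[\Big(\frac{\Gamma}{\gamma}-1\Big)\delta-CT^{-1}\ln(1/\kappa)-o(1)\Big]t .$$
By (12), this is at least $ct$ when $\kappa$, and then $\lambda$, is small. Any other round has score at least $-C_\kappa t$.

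For small $\lambda$, the scores of the rounds are therefore bounded and have conditional means at least $ct/2$. The strong law for bounded martingale differences shows that the total score grows linearly, almost surely. ∎

## 4. Example

Let $a=0$. Consider undirected hosts in which every slot has four neighboring slots and an edge from the reference. Every such host has $\|P_t\|_\infty=e^{-kt}$. Without antagonists, all of them have the same worst-case tracking performance.

*Square tori.* Here $\omega=0$, so $\nu_c=0$. Exponential sojourn times of any mean are tolerated.

*Four-regular graphs of growing girth.* The model is the four-regular tree. Its Green matrix is $W_{ij}=C\zeta^{\operatorname{dist}(i,j)}$, where $\zeta=(5-\sqrt{13})/6$ is the smaller root of $5\zeta=1+3\zeta^2$. There are $4\cdot3^{r-1}$ slots at distance $r\ge1$, so
$$s_{\mathcal H}=\frac{\ln3}{\ln\big((5+\sqrt{13})/2\big)}\approx0.7529 .$$

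To evaluate (9), take the vector equal to $1$ at $z$ and to $-u^{1-r}/(u-2)$ at distance $r\ge1$. It satisfies the eigenvalue equation of $M_z$ with eigenvalue $k\mu$ if
$$\mu=u+\frac3u-5=5+\frac4{u-2}.$$
This gives $u^3-12u^2+19u-6=0$. The largest root is $u\approx10.194$, for which the vector is in $\ell^2$ and $\mu\approx5.488$.

There is no other eigenvalue above $k$. Otherwise some combination of two eigenvectors would vanish at $z$, contrary to the bound on the quadratic form in Step 3 above. Hence
$$\Gamma_{\mathcal H}\approx5.488\,k,\qquad\nu_c\approx4.13\,k .$$

These networks tolerate exponential sojourn times of mean $0.24/k$. With mean $0.25/k$, no positive arrival rate allows size-independent tracking. In particular, for a fixed exponential sojourn law, raising the gain eventually destroys tolerance on these graphs, while it never does so on the tori.

## 5. Conclusion

We have studied consensus tracking in large OMASs with rare repelling agents, on bounded-degree hosts with uniformly stable cooperative dynamics and non-expansive jumps. On locally periodic networks, the critical departure rate is the product of a local repulsion rate and a global summability exponent. On general hosts, every positive departure rate suffices exactly when the growth is subexponential. The critical case $\nu=\nu_c$ is not decided here, and it includes heavy-tailed sojourn times on lattices. Hosts that are rewired over time and newcomers that copy the state of a neighbor are also not covered.
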